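# The Four-Thirds Threshold for Optimal Filtering of Curved Constraints on Normal Floating-Point Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for floating-point programs narrow the intervals of the variables in a constraint $x=f(y,z)$. Ideally they would return the narrowest intervals that contain every solution. We study when this is possible in time polynomial in the precision. Let the operands be normal binary numbers with $p$ bits, and let the result be correctly rounded to $q$ bits under any nonempty set of rounding modes. For multiplication, we prove that optimal filtering takes polynomial time if $q\le 4p/3+O(\log p)$ and is NP-hard if $q\ge 4p/3+p^{\varepsilon}$. On a fixed compact rectangle of positive operands, the same threshold holds for every positive analytic function with nonvanishing gradient and curved level sets that can be evaluated efficiently and obeys a standard separation bound. Examples are `hypot` and `pow`. The method also shows that a single fused multiply-add constraint on normal numbers of one format is NP-complete, and that finding the hardest-to-round argument of $\exp$, $\log$ or $\sin$ in a given interval is NP-hard. All algorithms and reductions are deterministic.

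## 1 Introduction

A filtering algorithm removes from the domains of a constraint values that belong to no solution. Bagnara, Bagnara, Biselli, Chiari and Gori [3] gave provably correct filters for the four arithmetic operations of IEEE 754, and identified *optimal* filters as the next goal. Three things stand in the way:

1. a value of one operand may have a real partner but no floating-point partner, and such values can form exponentially long runs;
2. the standard [14] allows the operands and the result to have different formats;
3. programs also use fused multiply-add and library functions, possibly under a rounding mode that is only partly known.

The first obstacle has been overcome for addition [2,11] and for multiplication of normal numbers within one format [1], by arguments specific to each operation. Here we address the three together. We find that, for normal operands in a fixed range, tractability is governed by whether the level sets of the operation are curved and, if they are, by the ratio of the two precisions. The critical ratio is always $4/3$.

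### 1.1 From Floating-Point Constraints to Lattice Points

Put $M=2^{p-1}$. Within one binade, the solutions of a constraint are the integer points of a strip. The strip follows an arc of curvature $O(1/M)$, and its height $\delta$ can be as small as about $2^{p-q}$. The threshold $q=4p/3$ corresponds to $\delta=M^{-1/3}$.

For higher strips we compute a short list of lattice lines and parabolas that carries a solution whenever one exists. For lower strips we show that every fixed, curved analytic arc imitates an arbitrary quadratic congruence somewhere, and that the place can be found quickly.

### 1.2 Related Work

#### 1.2.1 Filtering Algorithms

The inverse projections of [3] are correct but not optimal. They can be strengthened by the filters of [4,19]. Optimal bounds for addition are due to Gallois-Wong, Boldo and Cuoq [11] and to Andrlon, Schachte, Søndergaard and Stuckey [2].

The closest work is that of Andrlon [1], who solves multiplication constraints on normal binary numbers with $q=p$ in time of the same order as a multiplication. We do not improve on that running time. Our algorithm applies to a wide class of functions and reaches the limit of tractability.

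#### 1.2.2 Hard-to-Round Cases

The *Table Maker's Dilemma* asks how close the values of a function come to rounding breakpoints; see [9] for a survey. The search methods of [15,21,22] and the recent one of Brisebarre and Hanrot [8] take exponential time, unless they are restricted to distances far smaller than those expected to occur. Elkies [10] covers the rational points near a curve by points and segments, also in exponential time. We know of no earlier NP-hardness result for the hard-to-round cases of a fixed function.

#### 1.2.3 Number Theory

Slicing a curve along rational tangents is classical [13]. It underlies the theorem of Bambah and Chowla on gaps between sums of two squares [6] and Lehman's factoring method [16], and Lemma 1 below belongs to this tradition. We also use Weyl's inequality, in the form given by Green and Tao [12].

Our reductions start from the theorem of Manders and Adleman [18]. For $q\ge 2p$, a multiplication constraint can ask for a divisor of an integer in an interval. That problem is known, as folklore, to be NP-hard under randomized reductions. The argument relies on the product being exact.

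### 1.3 Contribution

Let $\varepsilon>0$ be fixed. We prove the following.

1. For multiplication of arbitrary normal operands, optimal filtering takes time polynomial in the input size and $2^{\max(0,\,q-4p/3)}$. The same holds for every positive *admissible* function (Definition 2) on a fixed rectangle of positive operands (Theorems 2 and 3).
2. If such a function has curved level sets, as multiplication does, then one constraint is NP-complete when $q\ge 4p/3+p^\varepsilon$ (Theorem 5). If its level sets are straight, filtering is polynomial for all $q$.
3. One fused multiply-add constraint is NP-complete, in a single format, with normal numbers and a constant addend (Theorem 6).
4. For a non-affine analytic function of one variable satisfying the same effectiveness conditions, deciding whether an interval contains a case with $m$ extra hard bits is polynomial for $m\le p/3+O(\log p)$. It is NP-complete for $p/3+p^\varepsilon\le m\le 2p/5-2$ (Theorem 7).

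### 1.4 Plan of the Paper

Section 2 fixes the notation and states the results that we quote. Section 3 translates rounding into geometry. Section 4 gives the algorithms, Section 5 gives the lower bounds, and Section 6 concludes. Appendix A proves three lemmas.

## 2 Preliminaries

We write $\mathbb F_p$ for a binary floating-point format of precision $p$. Precisions are encoded in unary and exponents in binary. The rounding modes form the set $R=\{\downarrow,0,\uparrow,\mathrm n\}$, and $[t]_r$ is the rounding of $t$ to the format of the result. The distance from $t$ to the nearest integer is $\|t\|$. The *size* of a dyadic rational is the length of its fixed-point expansion. We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Definition 1 (Optimal filtering.)** An *instance* consists of intervals $X\subseteq\mathbb F_q$ and $Y,Z\subseteq\mathbb F_p$ and a nonempty set $S\subseteq R$. A *solution* is a triple in $X\times Y\times Z$ such that $x=[f(y,z)]_r$ for some $r\in S$. *Optimal filtering* returns the smallest intervals, possibly empty, that contain the three components of all solutions.

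Optimal filtering decides whether a solution exists. Conversely, bisection on the ordered floating-point numbers finds each optimal bound with linearly many satisfiability tests. We therefore study satisfiability.

**Definition 2 (Admissible functions.)** Let $\Omega$ be a compact rectangle with dyadic corners and nonempty interior. A function $f$ is *admissible* on $\Omega$ if:

- (A1) it is real analytic on a neighborhood of $\Omega$, and its gradient does not vanish there;
- (A2) its value at a dyadic point of that neighborhood can be computed within $2^{-k}$ in time polynomial in $k$ and the size of the point;
- (A3) for some polynomial $\pi$, and all dyadic $(y,z)\in\Omega$ and $\alpha$ of size at most $n$, either $f(y,z)=\alpha$ or $|f(y,z)-\alpha|\ge 2^{-\pi(n)}$.

It is *straight* if $\kappa=f_{yy}f_z^2-2f_{yz}f_yf_z+f_{zz}f_y^2$ vanishes identically on $\Omega$, and *curved* otherwise.

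Conditions (A2) and (A3) are the usual guarantee that $f$ can be correctly rounded in polynomial time. In particular, they place all our decision problems in NP. Condition (A3) holds for algebraic functions by Liouville's inequality, for $y^z$ by bounds on linear forms in logarithms [5], and for $\exp$, $\log$ and $\sin$ by [20] (see [9]). Thus $yz$, $\sqrt{y^2+z^2}$ and $y^z$ are admissible and curved on every $\Omega\subset(0,\infty)^2$.

The function $f$ and the rectangle $\Omega$ are fixed, and constants may depend on them. Suppose $\Omega\subset(0,\infty)^2$ and $f>0$. An instance is *on* $\Omega$ if $Y\times Z\subseteq\Omega$, the normal range of $\mathbb F_p$ contains the sides of $\Omega$, and that of $\mathbb F_q$ contains a neighborhood of $f(\Omega)$.

We quote four facts.

**Fact 1 (Root isolation [7].)** Given a system of univariate polynomial inequalities over $\mathbb Q$, one can in polynomial time describe its real solutions and its integer solutions as unions of intervals.

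**Fact 2 (Approximation.)** Let a fixed function be analytic near a compact interval or rectangle and satisfy (A2). In time polynomial in $k$ one can compute a rational polynomial that approximates it within $2^{-k}$, together with its derivatives of order at most three.

Indeed, Chebyshev interpolants converge geometrically [8, Proposition 3.2]. Markov's inequality, applied to differences of consecutive interpolants, extends this to derivatives.

**Fact 3 (Weyl.)** There is an absolute integer constant $A\ge1$ with the following property. Let $0<w\le1/2$, and suppose $\|\omega_0+\omega_1n+\omega_2n^2\|\ge w/2$ for $n=1,\dots,L$. Then some integer $1\le B\le w^{-A}$ satisfies $\|B\omega_k\|\le w^{-A}L^{-k}$ for $k=1,2$.

This is the quadratic case of [12, Proposition 4.3], tested against a tent function supported in $[-w/2,w/2]$. Passing from the binomial basis used there to monomials costs a factor $2$ in $B$.

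**Fact 4 (Manders and Adleman [18].)** The following problem, QC, is NP-complete: given positive integers $a,b,c$, decide whether $t^2\equiv a\pmod b$ for some integer $1\le t<c$.

By periodicity we may assume $2\le c\le b+1$. We may also assume that $b$ exceeds any given constant.

## 3 Rounding Modes and Level Curves

### 3.1 Sets of Rounding Modes

Uncertainty about the rounding mode only changes the endpoints of one real interval.

**Proposition 1.** *The set $J$ of positive reals $t$ such that $[t]_r\in X$ for some $r\in S$ is an interval. If it is nonempty, its endpoints $0\le\alpha<\beta\le\infty$ satisfy $\beta\ge(1+2^{-q-1})\alpha$.*

*Proof.* Rounding is monotone, so each mode contributes an interval. Suppose $X$ contains a finite positive number $x$. Then all these intervals contain $x$. The neighbors of $x$ are at distance at least $2^{-q}x$, so each interval contains $(x-2^{-q-1}x,x]$ or $[x,x+2^{-q-1}x)$.

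Otherwise, $X$ contains at most one of $+0$ and $+\infty$. The intervals are then all initial segments, or all final segments, of $(0,\infty)$. ∎

The finite endpoints of $J$ have at most $q+1$ significant bits and can be read off from $X$ and $S$.

### 3.2 Local Description of Level Curves

Let $f$ be admissible and fix a point of $\Omega$. After possibly exchanging the variables and negating $z$, we have $f_z>0$ there. The implicit function theorem gives an analytic function $\gamma(y,\alpha)$ with
$$f(y,\gamma(y,\alpha))=\alpha,\qquad \gamma_{yy}=-\kappa/f_z^3 .$$
Restrict $\gamma$ to a dyadic rectangle $D\times D'$ on which $\mu\le\gamma_\alpha\le2\mu$ for some rational $\mu>0$. By bisection, $\gamma$ satisfies (A2).

Now take a dyadic rectangle around the point so small that, on it, $y\in D$, the value $f(y,z)$ stays in a closed dyadic interval $D''$ interior to $D'$, and $z=\gamma(y,f(y,z))$. We call its intersection with $\Omega$ a *cell*. Finitely many cells cover $\Omega$.

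If $(y,z)=(i/M,j/M)$ lies in a cell and $\alpha\in D'$, the mean value theorem gives
$$j-M\gamma(i/M,\alpha)=\mu' M\,\bigl(f(y,z)-\alpha\bigr)\quad\text{for some }\mu'\in[\mu,2\mu].\tag{1}$$

### 3.3 Coordinates Adapted to a Rational Slope

**Definition 3 (Adapted coordinates.)** Let $g$ be a real function and $h/s$ a reduced fraction with $s\ge1$. Put $U(t)=s\,g(t)-ht$, and fix an integer $e$ with $he\equiv-1\pmod s$. The *adapted coordinates* of $(i,j)\in\mathbb Z^2$ are $u=sj-hi$ and $v=(i-eu)/s$.

This is a linear bijection of $\mathbb Z^2$, and
$$i=eu+sv,\qquad j-g(i)=\frac{u-U(i)}{s}.\tag{2}$$
*Line $u$* is the set of integer points with first adapted coordinate $u$. Their abscissae form a residue class modulo $s$.

## 4 Optimal Filtering up to the Threshold

### 4.1 Strips and Tracks: Definitions

Let $g$ be a rational polynomial, $I=[i_0,i_1]$ an interval with integer endpoints, $N\ge1$ an integer and $0<\delta\le1$ a rational. Assume
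$$i_1-i_0\le N^3,\qquad |g''|\le N^{-3}\ \text{ and }\ |g'''|\le N^{-6}\ \text{ on } I.\tag{3}$$
No convexity is required. Define a thin strip and a wide strip:
$$T=\{(i,j)\in\mathbb Z^2: i\in I,\ 0<j-g(i)<\delta\},$$
$$W=\{(i,j)\in\mathbb Z^2: i\in I,\ |j-g(i)|\le6\delta\}.$$

**Definition 4 (Tracks.)** The *track through* $P_0,P_1,P_2\in\mathbb Z^2$ is the set
$$\Bigl\{P_0+t(P_1-P_0)+\tbinom t2(P_2-2P_1+P_0): t\in\mathbb Z\Bigr\}.$$
A list of tracks is *adequate* if their union meets $T$ or contains $W$.

Single points and lattice lines are tracks. The first lemma says that one tangent with a sufficiently simple slope settles the whole arc.

**Lemma 1 (Lines.)** *Let $h/s$ be reduced, with $s\le\min(8/\delta,\ \delta^2N^3/50)$. Suppose $|U'(\xi)|\le\delta/2$ for some $\xi\in I$. Then the lines $u$ with $|u-U(\xi)|\le57$ form an adequate list.*

The second says that a nearly quadratic function that avoids the integers for a short time can be followed until it stops avoiding them, however long that takes.

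**Lemma 2 (Parabolas.)** *Let $1/w\ge2$ be an integer, $E=w^{-A}$ and $L=26E/w$. Let $\psi$ be $C^3$ on $[0,n^*]$, where $n^*\ge L$. Suppose that $|\psi'''|\le L^{-4}$ and that $\|\psi(n)\|\ge w$ for $n=1,\dots,L$.*

*Then there are an integer $1\le B\le E$ and polynomials $P_0,\dots,P_{B-1}\in\mathbb Z[t]$ of degree at most two with the following properties. Each function $\sigma_k(t)=\psi(k+Bt)-P_k(t)$, defined on $[0,(n^*-k)/B]$, satisfies $|\sigma_k(t)|\le2$ for $t=0,1,2$. Moreover, for each $k$, either*

1. *$|\sigma_k|<2$ on its whole domain, or*
2. *$|\sigma_k(t)-d|<w$ for some integer $t$ in its domain and some $d\in\{0,1\}$.*

Both lemmas are proved in Appendix A.

### 4.2 The Covering Algorithm

Set
$$K=\lceil1/(\delta N)\rceil,\qquad w=\frac1{200K^3},\qquad L=26\,w^{-A-1},\qquad\Lambda=10^4K^7L^4 .$$
When $U$ is strictly monotone on $I$, let $\chi$ be its inverse. Let $\mathcal U=\{u_0,\dots,u_1\}$ be the possibly empty set of integers $u$ with $[u-s\delta,u]\subseteq U(I)$. Put
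$$\psi(u)=\frac{\chi(u-s\delta/2)-eu}{s}\qquad(u_0\le u\le u_1).$$
Let $V$ be the set of integer points whose adapted coordinates satisfy
$$u\in\mathcal U,\qquad u\le u_0+100K^2\Lambda,\qquad|v-\psi(u)|\le17 .$$

> **Algorithm 1.** Covering a strip by tracks.
>
> **Require:** $g$, $I$, $N$, $\delta$ satisfying (3).
> **Ensure:** the returned list is adequate.
>
> 1. If $\delta N<8$ and $N<\Lambda$, return the points of $W$.
> 2. Set $Q:=\lfloor\min(8/\delta,\ \delta^2N^3/50)\rfloor$. Among the fractions with denominator at most $Q$, find the consecutive ones with $h_1/s_1\le g'(i_0)<h_2/s_2$.
> 3. If, for one of the two, $|U'(\xi)|\le\delta/2$ at some $\xi\in I$, return the lines of Lemma 1.
> 4. Otherwise let $h/s$ be one with the smaller denominator. Return the lines $u$ with $u$ within $24$ of $U(i_0)$ or $U(i_1)$, and the tracks through all triples in $V^3$.

**Theorem 1.** *Algorithm 1 returns an adequate list in time polynomial in $K$ and the size of its input.*

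*Proof.* Step 1 lists $O(\Lambda^3)$ points. If it does not apply, then $\delta N\ge8$ or $\delta^2N^3\ge N/K^2\ge50$, so $Q\ge1$. Step 2 is a continued fraction computation, and Step 3 uses Fact 1. Extra tracks do no harm, so it suffices to compute $U(\xi)$ and $\psi(u)$ within $1$. This gives the time bound. By Lemma 1, only Step 4 remains to be justified.

*Bounds on $U'$.* In Step 4, $g'(I)$ lies strictly between the two fractions. They differ by $1/(s_1s_2)$, and $s_1+s_2\ge Q+1$. Hence
$$\delta/2<|U'|\le2/(Q+1)\quad\text{on } I .$$
So $U$ is strictly monotone and $Q+1<4/\delta$. The minimum in Step 2 is therefore $\delta^2N^3/50$, which forces $(\delta N)^3<200$ and $\delta N<6$. Consequently
$$N\ge\Lambda,\qquad s<N,\qquad s\delta<4,\qquad\frac1{2KN}\le|U'|\le\frac{100K^2}{N}.\tag{4}$$

*The strips in adapted coordinates.* By (2), a point of $W$ has $|u-U(i)|\le6s\delta<24$. If $u\notin\mathcal U$, the point therefore lies on one of the returned lines. For $u\in\mathcal U$ we have $i-\chi(u-s\delta/2)=s(v-\psi(u))$. This has two consequences.

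(a) *If $|v-\psi(u)|<w$, the point is in $T$.* Indeed, $w\max|U'|\le1/(2KN)\le\delta/2$. So the image of $(u-s\delta,u)$ under $\chi$ contains the open interval of radius $sw$ around $\chi(u-s\delta/2)$. Thus $i\in I$ and $0<u-U(i)<s\delta$.

(b) *If the point is in $W$, then $|v-\psi(u)|\le13$.* Indeed, $|U(i)-(u-s\delta/2)|\le13s\delta/2$, while $|U'|>\delta/2$.

If $\mathcal U$ is empty or $u_1-u_0\le100K^2\Lambda$, then (b) shows that the list contains $W$. Assume the contrary. By (4), $I$ then has length at least $\Lambda N$.

*The third derivative of $\psi$.* Every point of $I$ lies in a subinterval of length $\Lambda N$. By (4) and the mean value theorem, $|U''|\le100K^2/(\Lambda N^2)$ somewhere in that subinterval. Since $|U'''|\le sN^{-6}\le N^{-5}$ and $N\ge\Lambda$, it follows that $|U''|\le101K^2/(\Lambda N^2)$ throughout $I$. From $\chi'''=3U''^2/U'^5-U'''/U'^4$ we obtain
$$|\psi'''|\le\frac{3|g''||U''|}{|U'|^5}+\frac{|g'''|}{|U'|^4}\le\frac{9696K^7}{\Lambda}+\frac{16K^4}{N^2}\le L^{-4}.$$

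*Conclusion.* If $\|\psi(u_0+n)\|<w$ for some $1\le n\le L$, then $V$ meets $T$ by (a). Otherwise apply Lemma 2 to $n\mapsto\psi(u_0+n)$. In adapted coordinates, consider the tracks
$$t\longmapsto\bigl(u_0+k+Bt,\ P_k(t)+d\bigr),\qquad0\le k<B,\quad d\in\mathbb Z,\ |d|\le15 .$$
Their points for $t=0,1,2$ belong to $V$, so all of them are returned. If the second alternative of the lemma holds for some $k$, one of them meets $T$, by (a). If the first holds for every $k$, they contain all points of $W$ with $u\in\mathcal U$, by (b). ∎

When $\delta N\ge8$, the algorithm always stops at Step 3 and returns a bounded number of lines.

### 4.3 Filtering Algorithms

#### 4.3.1 Admissible Functions

**Proposition 2.** *Let $f$ be admissible on $\Omega$. Suppose we are given a power of two $M$, a dyadic rectangle in $\Omega$, and a bounded interval $J$ with dyadic endpoints and length $|J|>0$. Whether the rectangle contains a point of $M^{-1}\mathbb Z^2$ at which $f\in J$ can be decided in time polynomial in the input size and $\max(1,M^{-4/3}/|J|)$. If $f$ is straight, the time is polynomial in the input size alone.*

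*Proof.* We may assume that $M$ is large and treat each cell separately. The candidates are then the points $(i/M,j/M)$ with $(i,j)$ in an integer box whose rows are $j_0,\dots,j_1$. Call $(i,j)$ *good* if it is in the box and $f(i/M,j/M)\in J$.

A track can be searched for good points in polynomial time. To see this, let $n$ bound the sizes of the candidates and of the endpoints of $J$. Use Fact 2 to approximate $f$ by a polynomial $\tilde f$ within $2^{-\pi(n)}/4$. By (A3), at a candidate, $f\ge\alpha$ is equivalent to $\tilde f>\alpha-2^{-\pi(n)}/2$, and $f>\alpha$ is equivalent to $\tilde f>\alpha+2^{-\pi(n)}/2$. Along a track, goodness is thus a system of polynomial inequalities in $t$, and Fact 1 applies.

If $J$ misses $D''$, no point is good. Otherwise replace $J$ by $J\cap D'$, whose length is at least the minimum of $|J|$ and a positive constant. Let $\alpha<\beta$ be its endpoints, and put
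$$G(t)=M\gamma(t/M,\alpha),\qquad\Delta=\mu M(\beta-\alpha),\qquad\delta=\min(1,\Delta)/3 .$$
By (1), for points of the box,
$$0<j-G(i)<\Delta\ \Longrightarrow\ (i,j)\text{ is good}\ \Longrightarrow\ 0\le j-G(i)\le2\Delta.\tag{5}$$

Fact 2, applied to $\gamma$, yields a polynomial $g$ with $|g-G-\delta|\le\delta/2$, $|g''|\le C/M$ and $|g'''|\le C/M^2$, where $C\ge1$ is a constant. Take $N=\lfloor(M/C)^{1/3}\rfloor$. Then $K=O(1+M^{-4/3}/|J|)$. If $f$ is straight, $G$ is affine. In that case we take $g$ affine and $N\ge8/\delta$ large enough for (3), so that $K=1$.

The columns $i$ of the box with $j_0\le g(i)\le j_1$ form polynomially many intervals. Cut them into pieces of length at most $N^3$ and run Algorithm 1 on each piece. Search all the returned tracks, and also the rows $j_0$, $j_0+1$, $j_1-1$ and $j_1$.

Suppose that a good point exists, and let $(i,j)$ be the lowest one in its column. If $j=j_0$, it is found. Otherwise $f\le\alpha$ at the candidate just below it, so $j-1\le G(i)$. By (5),
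$$0\le j-G(i)\le\min(1,2\Delta)\le6\delta,$$
and hence $|j-g(i)|\le6\delta\le2$. If $g(i)\notin[j_0,j_1]$, the point lies in one of the four rows. Otherwise it lies in the strip $W$ of some piece. The list for that piece then contains either this point or a point of $T$. A point of $T$ lies in the box and has $\delta/2<j-G(i)<5\delta/2$, so it is good by (5). In every case the search succeeds. ∎

**Theorem 2.** *Let $f$ be positive and admissible on $\Omega\subset(0,\infty)^2$. Instances on $\Omega$ can be filtered optimally in time polynomial in the input size and $2^{\max(0,\,q-4p/3)}$. If $f$ is straight, the time is polynomial for all $p$ and $q$.*

*Proof.* Cut $\Omega$ at the powers of two and rescale each piece into $[1,2]^2$. The operands become the points of $M^{-1}\mathbb Z^2$, with $M=2^{p-1}$. Fix positive dyadic numbers $c_0,c_1$ with $c_0\le f\le c_1$. If the interval $J$ of Proposition 1 misses $[c_0,c_1]$, there is no solution. Otherwise $J\cap[c_0/2,2c_1]$ has length at least a constant times $2^{-q}$, and Proposition 2 applies. ∎

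The straight case is essentially integer linear programming in two variables [17]. We include it to complete the classification.

#### 4.3.2 Multiplication

For multiplication, scale invariance removes the restriction to a fixed rectangle.

**Theorem 3.** *Let $f(y,z)=yz$, let $Y$ and $Z$ be any intervals of normal numbers, and let $X$ and $S$ be arbitrary. Optimal filtering takes time polynomial in the input size and $2^{\max(0,\,q-4p/3)}$.*

*Proof.* We may assume that both operands are positive, negating $X$ and exchanging $\downarrow$ with $\uparrow$ if necessary. Split $Y$ into its first binade, its last binade, and the complete binades in between. Each part consists of the numbers $2^ky'$, where $k$ ranges over an integer interval and the significand $y'\in[1,2)$ ranges over a floating-point interval. Do the same for $Z$.

For each of the at most nine pairs of parts, we must decide whether $y'z'\in2^{-k}J$ for some $k$ in an integer interval. For at most six values of $k$, an endpoint of $2^{-k}J$ lies in $[1,4]$. For these, $2^{-k}J\cap[1/2,8]$ has length at least $2^{-q-2}$, and we apply Proposition 2 on $[1,2]^2$.

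For every other $k$, the interval $[1,4]$ is either contained in $2^{-k}J$ or disjoint from it. The values of $k$ of the first kind form an interval, which is determined by the exponents of the endpoints of $J$. ∎

**Example 1.** In binary64, where $M=2^{52}$, let $S=\{\uparrow\}$, $X=\{25/16+1/M\}$, $Y=[5/4,3/2]$ and $Z=[1,2]$. Write $y=5/4+t/M$ and $z=5/4+(u-t)/M$, so that $u$ numbers the lines of slope $-1$. The constraint becomes
$$0<\tfrac54u+\frac{t(u-t)}M\le1 .$$
This forces $u\ge1$ and then $t(t-1)\ge M/4$. The least solution is $t=2^{25}+1$, on the line $u=1$. More than 33 million values of $y$, each of which has a real partner, are removed by one quadratic inequality.

## 5 Hardness beyond the Threshold

### 5.1 Quadratic Congruences on a Fixed Curve

The curve is fixed, so a reduction can only choose where to look. The next lemma, proved in Appendix A, makes that choice.

**Lemma 3 (Nearly integral runs.)** *Let $0<\eta\le5^{-4}$. Let $\varphi$ be $C^3$, with $\eta\le|\varphi'''|\le6\eta$, on an interval of length $4/\eta$. For every integer $1\le\ell\le\eta^{-1/4}$, the interval contains $\ell$ consecutive integers $n$ with $\|\varphi(n)\|\le240\,\ell\,\eta^{1/4}$. They can be found by three bisections, from approximate values of $\varphi$, $\varphi'$ and $\varphi''$.*

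**Theorem 4.** *Let $\gamma$ be a fixed non-affine function of one variable, analytic near a nondegenerate compact interval $D$ and satisfying (A2). Suppose we are given an instance $(a,b,c)$ of QC with $b$ sufficiently large and $2\le c\le b+1$, a power of two $M\ge b^{100}$, and a rational $\delta$ with*
$$M^{-2/5}\le\delta\le b^{-2}M^{-1/3}.$$
*Put $g(t)=M\gamma(t/M)$. In polynomial time one can compute an integer interval $I\subseteq MD$ such that:*

1. *if the instance is solvable, then $\delta<j-g(i)<2\delta$ for some $i\in I$ and $j\in\mathbb Z$;*
2. *if it is not, then $|j-g(i)|>8\delta$ for all $i\in I$ and $j\in\mathbb Z$.*

*Proof.* All implied constants depend only on $\gamma$ and $D$. Put $N=M^{1/3}$.

*The inverse function near a tangent.* Fix an interior point $y^*$ of $D$ at which $\gamma''\ne0$ and $\gamma'$ is rational, say $\gamma'(y^*)=h/s$. Use the coordinates adapted to $h/s$, and put $u^*=U(My^*)$.

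The function $s\gamma(y)-hy$ has a nondegenerate critical point at $y^*$. Up to sign and an additive constant, it is therefore the square of an analytic function with a simple zero there. So the inverse of $U$ to the right of $My^*$ has the form
$$\chi(u)=My^*+M\,\Phi\Bigl(\sqrt{|u-u^*|/M}\Bigr),$$
where $u$ lies on one side of $u^*$, and $\Phi$ is a fixed analytic function with $\Phi(0)=0$ and $\Phi'(0)>0$. Termwise differentiation gives constants $C_k>0$ such that
$$|\chi^{(k)}(u)|=(C_k+o(1))\,M^{1/2}|u-u^*|^{1/2-k}\qquad(k=1,2,3),\tag{6}$$
uniformly for $0<|u-u^*|=O(N)$, as $M\to\infty$.

For a constant $\theta>0$, let $H$ be the interval $\theta N\le|u-u^*|\le2\theta N$ on that side. Let $H'$ be the larger interval $\theta N/2\le|u-u^*|\le3\theta N$. On $H$ define
$$\psi(u)=\frac{\chi(u-3s\delta/2)-eu}{s},\qquad\varphi(u)=\psi(u)-\frac{u^2-a}{b}.$$
Since $2^{5/2}<6$, (6) gives $\eta\le|\varphi'''|\le6\eta$ on $H$, where $\eta=C\theta^{-5/2}/N$ and $C$ does not depend on $\theta$. The length of $H$ is $C\theta^{-3/2}/\eta$. Fix $\theta$ so small that this exceeds $5/\eta$.

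By (6), $|\chi'|\asymp N$ on $H'$. Hence, by (2), every integer point with $u\in H$ and $i\in\chi(H')$ satisfies
$$\bigl|j-g(i)-\tfrac32\delta\bigr|=\frac{|u-\frac32s\delta-U(i)|}{s}\asymp\frac{|v-\psi(u)|}{N}.\tag{7}$$

*Choice of $I$.* Apply Lemma 3 with $\ell=3b$. This is allowed because $\eta^{-1/4}\asymp M^{1/12}$. In the resulting run, choose a multiple $u_0$ of $b$ such that $u_0,\dots,u_0+b+1$ all belong to the run. Then
$$\Bigl\|\psi(u_0+t)-\frac{t^2-a}{b}\Bigr\|=O(bN^{-1/4})\qquad(t=0,\dots,b+1).\tag{8}$$
Let $I$ be an integer interval whose endpoints are within $1$ of $\chi(u_0+\frac12)$ and $\chi(u_0+c-\frac12)$.

All of this takes polynomial time. The derivatives of $\gamma$ are given by Fact 2, $y^*$ and $\chi$ are computed by bisection, and $\chi'$ and $\chi''$ are rational expressions in the derivatives of $U$.

*Solvable instances.* Let $t^2\equiv a\pmod b$ with $1\le t<c$, and put $u=u_0+t$. By (8), some integer $v$ satisfies $|v-\psi(u)|=O(bN^{-1/4})$. The abscissa $i$ of the point $(u,v)$ is within $s$ of $\chi(u-3s\delta/2)$. It therefore lies in $I$, because $|\chi'|\asymp N$. By (7),
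$$\bigl|j-g(i)-\tfrac32\delta\bigr|=O(bN^{-5/4})=O(M^{1/100-5/12}).$$
This is less than $\delta/2$ for large $b$, since $5/12-1/100>2/5$.

*The converse.* Suppose $i\in I$ and $|j-g(i)|\le8\delta$. For large $b$ we have $U(i)\in[u_0+\frac14,\,u_0+c-\frac14]$ and $|u-U(i)|\le8s\delta<\frac14$. Thus $u=u_0+t$ with $1\le t<c$. By (7), $\|\psi(u)\|=O(N\delta)=O(b^{-2})$. By (8),
$$\Bigl\|\frac{t^2-a}{b}\Bigr\|=O(b^{-2}+bN^{-1/4})=O(b^{-2}).$$
For large $b$ this is less than $1/b$, so $b$ divides $t^2-a$. ∎

**Example 2.** For $\gamma(y)=2/y$ one can take $y^*=\sqrt2$ and $h/s=-1$. Then $u=i+j$ and $\chi(u)=\bigl(u+\sqrt{u^2-8M^2}\bigr)/2$, which is the expression that Fermat's factoring method tests for integrality. Put $n=2M^2$. By the theorem, some integer in $[n,\,n+4M\delta]$ has a divisor in $I$ exactly when the congruence is solvable. The length $4M\delta$ can be of order $n^{1/3}/b^2$.

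### 5.2 Curved Constraints

**Theorem 5.** *Let $f$ be positive, admissible and curved on $\Omega\subset(0,\infty)^2$. Fix a nonempty $S\subseteq R$ and $\varepsilon>0$. Let $q(p)$ be computable in unary in time polynomial in $p$, with $q(p)\ge4p/3+p^\varepsilon$ for large $p$. Then satisfiability of instances on $\Omega$ with $q=q(p)$ is NP-complete. In particular, optimal filtering is NP-hard.*

*Proof.* We may assume that $1/\varepsilon$ is an integer and, after restricting and rescaling, that $\Omega\subseteq[1,2]^2$. Choose an interior point at which $\kappa\ne0$ and the value $\alpha$ of $f$ is dyadic. This is possible because the gradient does not vanish. In a cell around this point, $\gamma(\cdot,\alpha)$ is non-affine on a small interval over which its graph is interior to the cell.

Given an instance of QC, set
$$p=\bigl(100\lceil\log_2b\rceil+1\bigr)^{1/\varepsilon},\qquad M=2^{p-1}.\tag{9}$$
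Let $d$ be the power of two for which $\delta=\mu Md/2$ lies in $(\frac12b^{-2}M^{-1/3},\,b^{-2}M^{-1/3}]$. Theorem 4 applies and yields an interval $I$. Let $Y=I/M$, let $Z$ be the $z$-side of the cell, and let $X=[\alpha,\alpha+d]$.

We have $d\asymp b^{-2}2^{-4p/3}$ and $2^{-q}\le b^{-100}2^{-4p/3}$. For large $b$, the spacing of $\mathbb F_q$ near $\alpha$ is thus at most $d$, and the endpoints of $X$ belong to $\mathbb F_q$.

If the congruence is solvable, Theorem 4 and (1) give operands with $0<f-\alpha<d$. Their value rounds into $X$ in every mode. Conversely, every solution has $|f-\alpha|\le2d$. By (1), $|j-g(i)|\le4\mu Md=8\delta$, so the congruence is solvable. ∎

Let $\lambda>0$ be rational and $q=\lceil\lambda p\rceil$. Unless P = NP, Theorems 2 and 5 show that such a function has a polynomial-time optimal filter **if and only if $\lambda\le4/3$**.

### 5.3 Fused Multiply-Add

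Cancellation lets a fused multiply-add expose the low-order bits of a product. It therefore crosses the threshold without any change of format.

**Theorem 6.** *Fix a nonempty $S\subseteq R$, and consider formats $\mathbb F_p$ with minimum exponent at most $-2p$. Given intervals $Y,Z\subseteq[1,2]$ and an interval $X$ of positive normal numbers, all in $\mathbb F_p$, it is NP-complete to decide whether $x=[yz-2]_r$ has a solution with $r\in S$.*

*Proof.* Apply Theorem 4 to $\gamma(y)=2/y$ on $[5/4,7/4]$. Take $p$ and $M$ as in (9) with $\varepsilon=1$, and let $\delta$ be a power of two in the permitted range. Put $Y=I/M$, $Z=[1,2]$ and $X=[\delta/M,\,4\delta/M]$. The elements of $X$ are normal because $\delta/M\ge M^{-7/5}$.

We have $yz-2=y\,(j-g(i))/M$. If $\delta<j-g(i)<2\delta$, the exact result lies between the endpoints of $X$. Conversely, a result that rounds into $X$ lies in $(0,8\delta/M)$, and then $|j-g(i)|\le8\delta$. ∎

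### 5.4 The Table Maker's Dilemma

Let $F$ map a nondegenerate dyadic interval $D\subseteq[1,2]$ into $[1,2]$. Other binades reduce to this one by scaling. Assume that $F$ is analytic near $D$, is not affine, and satisfies the one-variable forms of (A2) and (A3). This covers suitable restrictions of $\exp$, $\log$, $\sin$, the square root and the reciprocal.

The breakpoints in $[1,2]$ of the four rounding modes are the multiples of $2^{-p}$. Call $y\in\mathbb F_p\cap D$ *$m$-hard* if $\|2^pF(y)\|<2^{-m}$.

**Theorem 7.** *For such an $F$, consider the problem of deciding whether a given interval in $\mathbb F_p\cap D$ contains an $m$-hard number.*

1. *It can be solved in time polynomial in $p$ and $2^{\max(0,\,m-p/3)}$.*
2. *It is NP-complete when $m=m(p)$ is computable in time polynomial in $p$ and, for some $\varepsilon>0$, satisfies $p/3+p^\varepsilon\le m\le2p/5-2$ for all large $p$.*

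*In particular, finding the hardest-to-round argument in a given interval is NP-hard.*

*Proof.* Put $M=2^{p-1}$. For the first claim, apply Proposition 2 to $f(y,z)=z-2F(y)$ on $D\times[2,4]$, with $J=(-2^{-m}/M,\ 2^{-m}/M)$.

For the second, assume that $1/\varepsilon$ is an integer and take $p$ as in (9). Apply Theorem 4 with $\gamma=2F$ and $\delta=2^{-m-1}$. The bounds on $m$ put $\delta$ in the required range, and $g(i)=2^pF(i/M)$. Hence $I/M$ contains an $m$-hard number exactly when the congruence is solvable. ∎

The hard case produced by the reduction is at distance more than $\delta$ from the integers. The lower bound therefore also holds when exact cases are excluded.

## 6 Discussion and Conclusion

For multiplication of normal operands, and for positive admissible functions on a fixed rectangle, the optimal filters sought in [3] run in polynomial time whenever the result is at most one third wider than the operands. This includes equal formats, under every set of rounding modes. For curved functions the ratio cannot be increased unless P = NP. In particular, under the same assumption, neither multiplication into a format of twice the precision nor fused multiply-add has an optimal filter that is polynomial in the precision.

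These statements concern growing precision, and they do not exclude good filters for any one format. We have not implemented Algorithm 1. Its Step 4 is polynomial but far from practical. For large $p$ it is never reached when $q\le4p/3-C$, where $C$ depends on $f$.

Two natural extensions are not covered. One is a threshold for functions of three or more variable operands. The other is the hardness of the Table Maker's Dilemma with $m$ fixed near $p$, where the worst cases of an entire binade are expected to lie.

## References

1. Andrlon, M.: Finding normal binary floating-point factors efficiently. J. Automated Reasoning 67(1) (2023)
2. Andrlon, M., Schachte, P., Søndergaard, H., Stuckey, P.J.: Optimal bounds for floating-point addition in constant time. In: ARITH (2019)
3. Bagnara, R., Bagnara, A., Biselli, F., Chiari, M., Gori, R.: Correct approximation of IEEE 754 floating-point arithmetic for program verification. arXiv:1903.06119
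4. Bagnara, R., Carlier, M., Gori, R., Gotlieb, A.: Exploiting binary floating-point representations for constraint propagation. INFORMS J. Computing 28(1) (2016)
5. Baker, A., Wüstholz, G.: Logarithmic forms and group varieties. J. Reine Angew. Math. 442 (1993)
6. Bambah, R.P., Chowla, S.: On numbers which can be expressed as a sum of two squares. Proc. Nat. Inst. Sci. India 13 (1947)
7. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
8. Brisebarre, N., Hanrot, G.: Integer points close to a transcendental curve: an algorithmic approach. arXiv:2606.04858
9. Brisebarre, N., Hanrot, G., Muller, J.-M., Zimmermann, P.: Correctly rounded evaluation of a function: why, how, and at what cost? ACM Computing Surveys (2025)
10. Elkies, N.D.: Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. In: ANTS IV (2000)
11. Gallois-Wong, D., Boldo, S., Cuoq, P.: Optimal inverse projection of floating-point addition. Numerical Algorithms 83(3) (2020)
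12. Green, B., Tao, T.: The quantitative behaviour of polynomial orbits on nilmanifolds. Ann. of Math. 175 (2012)
13. Huxley, M.N.: Area, Lattice Points, and Exponential Sums. Oxford University Press (1996)
14. IEEE Standard for Floating-Point Arithmetic. IEEE Std 754-2019
15. Lefèvre, V., Muller, J.-M., Tisserand, A.: Toward correctly rounded transcendentals. IEEE Trans. Computers 47(11) (1998)
16. Lehman, R.S.: Factoring large integers. Math. Comp. 28 (1974)
17. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. 8(4) (1983)
18. Manders, K., Adleman, L.: NP-complete decision problems for binary quadratics. J. Comput. System Sci. 16 (1978)
19. Marre, B., Michel, C.: Improving the floating point addition and subtraction constraints. In: CP (2010)
20. Nesterenko, Yu., Waldschmidt, M.: On the approximation of the values of exponential function and logarithm by algebraic numbers. Mat. Zapiski 2 (1996)
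21. Stehlé, D.: On the randomness of bits generated by sufficiently smooth functions. In: ANTS VII (2006)
22. Stehlé, D., Lefèvre, V., Zimmermann, P.: Searching worst cases of a one-variable function using lattice reduction. IEEE Trans. Computers 54(3) (2005)

## Appendix A. Proofs of Results

### A.1 Proofs of Results in Section 4

*Proof of Lemma 1.* Put $\lambda=1+s\delta\le9$. If $|U-U(\xi)|\le\lambda$ on $I$, then by (2) every point of $W$ has $|u-U(\xi)|\le\lambda+6s\delta\le57$, and the lines contain $W$.

Otherwise, let $\zeta\in I$ be a point nearest to $\xi$ with $|U(\zeta)-U(\xi)|=\lambda$. Let $H$ be the interval between $\xi$ and $\zeta$. On $H$ we have $|U-U(\xi)|\le\lambda$.

We claim that $|U'|<\delta$ on $H$. Take $t\in H$ with $|U'(t)|>\delta/2$. Between $\xi$ and $t$, let $t_0$ be the point nearest to $t$ at which $|U'|=\delta/2$. Then $U$ is monotone between $t_0$ and $t$, so
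$$U'(t)^2=\frac{\delta^2}4+2\int_{t_0}^tU'U''\le\frac{\delta^2}4+2sN^{-3}\cdot2\lambda\le\Bigl(\frac14+\frac{36}{50}\Bigr)\delta^2<\delta^2 .$$

Choose an integer $u$ such that $u-s\delta/2$ is within $1/2$ of the midpoint of $U(\xi)$ and $U(\zeta)$. Line $u$ is on the list. There is $\tau\in H$ with $U(\tau)=u-s\delta/2$, and this value differs from both $U(\xi)$ and $U(\zeta)$ by at least $(\lambda-1)/2=s\delta/2$. By the claim, $\tau$ is at distance more than $s/2$ from both ends of $H$.

Line $u$ has a point with $|i-\tau|\le s/2$. For this point, $i\in H$ and $|U(i)-U(\tau)|<s\delta/2$. Hence $0<u-U(i)<s\delta$, and the point is in $T$ by (2). ∎

*Proof of Lemma 2.* Let $\omega_0+\omega_1n+\omega_2n^2$ be the Taylor polynomial of $\psi$ at $0$. On $[0,L]$ it differs from $\psi$ by at most $1/(6L)\le w/2$. By Fact 3, there are integers $1\le B\le E$, $a_1$ and $a_2$ with
$$|B\omega_1-a_1|\le E/L,\qquad|B\omega_2-a_2|\le E/L^2 .$$
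Fix $0\le k<B$, and define
$$\rho(n)=\psi(n)-\frac{a_1n+a_2n^2}{B},\qquad P_k(t)=\lfloor\psi(k)\rfloor+(a_1+2a_2k)\,t+a_2Bt^2 .$$
Then $\sigma=\sigma_k$ satisfies $\sigma(0)\in[0,1)$ and $\sigma(t)-\sigma(0)=\rho(k+Bt)-\rho(k)$. Its domain contains $[0,2]$, because $3E\le L$.

Let $t^*$ be the first real $t$ with $\sigma(t)\in\{-1,2\}$, or the right end of the domain if there is none. We claim that $|\sigma'(t)|<w$ on $[0,t^*]$. There are two cases.

- $k+Bt\le L$. Taylor's formula for $\rho'$ gives
$$|\sigma'(t)|=B\,|\rho'(k+Bt)|\le\frac{3E}L+\frac{E}{2L^2}<w .$$

- $k+Bt>L$. Then $t\ge L/E-1\ge2\ell$, where $\ell=L/(4E)$. By Taylor's formula at $t$, the quantity $3\sigma(t)-4\sigma(t-\ell)+\sigma(t-2\ell)$ differs from $2\ell\sigma'(t)$ by at most $2\ell^3E^3L^{-4}$. Its absolute value is at most $12$, since $\sigma$ takes values in $[-1,2]$ on $[0,t^*]$. Therefore
$$|\sigma'(t)|\le\frac6\ell+\frac{\ell^2E^3}{L^4}=\frac{24E}L+\frac E{16L^2}<\frac{26E}L=w .$$

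If $\sigma$ never reaches $-1$ or $2$, the first alternative holds. Otherwise there is $t'<t^*$ such that $d=\sigma(t')$ belongs to $\{0,1\}$ and $|\sigma(t^*)-d|=1$. By the claim, $t^*-t'>1/w\ge2$. Thus $|\sigma|\le2$ on $[0,2]$, and the integer $t=\lceil t'\rceil$ satisfies $|\sigma(t)-d|<w$. ∎

### A.2 Proofs of Results in Section 5

*Proof of Lemma 3.* Negating $\varphi$ if necessary, assume $\eta\le\varphi'''\le6\eta$. We subtract integer monomials of degrees two, one and zero in turn.

Choose an integer $a_2$ such that $2a_2$ exceeds the value of $\varphi''$ at the left end of the interval by an amount in $(0,3)$. Then $\varphi''(t_2)=2a_2$ at some $t_2$ within $3/\eta$ of that end. Put $\varphi_2(t)=\varphi(t)-a_2t^2$. The interval $H_2=[t_2+\eta^{-1/2},\,t_2+4\eta^{-1/2}]$ lies in the domain, and on it
$$\eta^{1/2}\le\varphi_2''\le24\,\eta^{1/2}.$$

Choose an integer $a_1$ that exceeds the value of $\varphi_2'$ at the left end of $H_2$ by an amount in $(0,2)$. Then $\varphi_2'(t_1)=a_1$ at some $t_1$ within $2\eta^{-1/2}$ of that end. Put $\varphi_1(t)=\varphi_2(t)-a_1t$. Since $\eta\le5^{-4}$, the interval $H_1=[t_1+\eta^{-1/4},\,t_1+5\eta^{-1/4}]$ lies in $H_2$, and on it
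$$\eta^{1/4}\le\varphi_1'\le120\,\eta^{1/4}.$$

In the same way, $\varphi_1$ takes an integer value $a_0$ at some $t_0\in H_1$ within $2\eta^{-1/4}$ of the left end of $H_1$. Take $\ell$ consecutive integers $n$ in $[t_0,\,t_0+2\ell]\subseteq H_1$. Each of them satisfies
$$\|\varphi(n)\|\le|\varphi_1(n)-a_0|\le240\,\ell\,\eta^{1/4}.$$

Every integer above was chosen from a range with constant slack, so approximate values suffice to choose it. Each of $t_2$, $t_1$ and $t_0$ is the root of an increasing function whose derivative has a known lower bound, and is approximated by bisection. ∎
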